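\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\dom}{\mathcal D}
\newcommand{\fil}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Small-time global controllability of the stochastic stabilized Kuramoto--Sivashinsky system on the circle\\ with one localized control}
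\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonlinear stabilized Kuramoto--Sivashinsky system on a circle. Each equation carries a noise proportional to its own unknown, with a bounded adapted intensity independent of the space variable. A single control acts on an arbitrary open set, in the drift of either equation. We prove that every initial state, of any size, can be driven to zero almost surely in any positive time, under the necessary condition that the other component has zero mean. The control is adapted and its energy is finite almost surely; we do not bound its expectation. With controls of bounded energy, we obtain global null and approximate controllability with probability arbitrarily close to one. To our knowledge, these results are new even without noise. The proof stores a fast oscillation in the heat component, and the nonlinearity turns it into a force acting far from the control region.
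\end{abstract}

{\small\tableofcontents}

\section{Introduction}\label{sec:intro}

Malomed, Feng and Kawahara \cite{MFK} observed that solitary pulses of the Kuramoto--Sivashinsky--KdV equation can become stable when it is coupled to a heat equation. Their model, the stabilized Kuramoto--Sivashinsky (KS) system, reads
\begin{equation}\label{eq:det}
\begin{cases}
y_t+\gamma y_{xxxx}+y_{xxx}+\lambda y_{xx}+yy_x=z_x,\\
z_t-\Gamma z_{xx}+cz_x=y_x.
\end{cases}
\end{equation}
Here we allow any $\gamma,\Gamma>0$ and $\lambda,c\in\R$.

The controllability results for \eqref{eq:det} that we know of are local or linear. Cerpa, Mercado and Pazoto proved local null controllability on an interval with boundary controls \cite{CMP12}, and with one interior control in the first equation \cite{CMP15}. Carre\~no and Cerpa \cite{CC} obtained a local result with one control in the second equation. Kumar and Majumdar \cite{KM} treated the linearized periodic system with one control in either equation.

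The stochastic problem was raised by Hern\'andez-Santamar\'ia and Peralta \cite{HSP}. For a simplified forward model, in which the drift of the first equation does not contain $z$, they proved \emph{statistical} local null controllability in the sense of \cite{HLP1}: the data are driven to zero with high probability, provided that they are small in terms of the confidence level. In \cite[Section 4]{HSP} they ask about control from the heat equation, about more general couplings, and about reaching zero almost surely.

Almost sure null controllability with one drift control is known for linear equations with noise independent of $x$ \cite{Lu,Liu} or analytic in $x$ \cite{LW}, and for the heat equation with certain Lipschitz noises \cite{HSP2}. It can fail for smooth $x$-dependent noise \cite{HL}. Globally Lipschitz drifts are treated in \cite{HLP2}, with a second control in the diffusion. None of these works covers the term $yy_x$.

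A multiplicative noise can make a small state arbitrarily large. Thus the almost sure problem leads to the problem of controlling large data in small time, and there the convection is a known obstacle. The viscous Burgers equation is not globally null controllable in small time by a localized control \cite{FCG}, or even by controls at both ends of an interval \cite{GI}. The positive results \cite{Cha,Mar} use an additional force acting on the whole domain. For the KS equation with bilinear controls, see \cite{MM}.

In this paper we show that, on a circle, the coupling in \eqref{eq:det} overcomes this obstacle, with or without noise.

\subsection{Statement of the main results}

We fix $T>0$, a period $\ell>0$ and a nonempty open subset $\dom_0$ of $\T=\R/\ell\mathbb Z$. Let $(\Omega,\fil,\{\fil_t\}_{t\ge0},\PP)$ satisfy the usual conditions and carry a real $\{\fil_t\}$-Brownian motion $W$. Let $b_1,b_2$ be bounded, real, progressively measurable processes, independent of $x$. We write
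\[
\LL=\gamma\partial_x^4+\partial_x^3+\lambda\partial_x^2,\qquad \HH=-\Gamma\partial_x^2+c\,\partial_x .
\]

\subsubsection{Controllability of the stochastic system}

We consider
\begin{equation}\label{eq:main}
\begin{cases}
\mathrm dy+(\LL y+yy_x)\dd t=(z_x+\chi_{\dom_0}h_1)\dd t+b_1y\dd W(t)&\text{in }(0,T)\times\T,\\
\mathrm dz+\HH z\dd t=(y_x+\chi_{\dom_0}h_2)\dd t+b_2z\dd W(t)&\text{in }(0,T)\times\T,\\
y(0)=y_0,\quad z(0)=z_0&\text{in }\T,
\end{cases}
\end{equation}
with only one control $h$. There are two cases, each with its state space $\mathcal X$:
\begin{align*}
\text{(I)}\quad&(h_1,h_2)=(h,0),&\mathcal X&=\Big\{(y,z)\in L^2(\T)^2:\ \textstyle\int_\T z\dd x=0\Big\};\\
\text{(II)}\quad&(h_1,h_2)=(0,h),&\mathcal X&=\Big\{(y,z)\in L^2(\T)^2:\ \textstyle\int_\T y\dd x=0\Big\}.
\end{align*}
The mean of the uncontrolled component is its initial mean times a stochastic exponential. Hence only data in $\mathcal X$ can be driven to zero.

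\begin{defi}
A control is \emph{admissible} if it is progressively measurable and its energy $\int_0^T\|h\|^2_{L^2(\dom_0)}\dd t$ is finite almost surely. It has \emph{bounded energy} if, moreover, this random variable belongs to $L^\infty(\Omega)$.
\end{defi}

For each admissible control and each $\fil_0$-measurable datum, \eqref{eq:main} has a unique adapted solution with paths in $C([0,T];L^2(\T)^2)\cap L^2(0,T;H^2(\T)\times H^1(\T))$; see Section \ref{sec:prelim}. Our main result is the following.

\begin{theo}\label{th:as}
Consider either case \emph{(I)} or case \emph{(II)}. For every $T>0$ and every $\fil_0$-measurable random variable $(y_0,z_0)$ with values in $\mathcal X$, there is an admissible control such that the solution of \eqref{eq:main} satisfies
\[
y(T)=z(T)=0\quad\text{in }\T,\ \text{almost surely.}
\]
\end{theo}

It is deduced from the next statement, whose controls belong in particular to the usual space $L^2_\fil(0,T;L^2(\dom_0))$.

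\begin{theo}\label{th:stat}
Under the assumptions of Theorem \ref{th:as}, let $\delta>0$.
\begin{enumerate}
\item[a)] For every deterministic target $(y_1,z_1)\in\mathcal X$, there is a control of bounded energy such that
\[
\PP\big(\|(y(T),z(T))-(y_1,z_1)\|_{L^2(\T)^2}\le\delta\big)\ge1-\delta .
\]
\item[b)] There is a control of bounded energy such that $\PP\big(y(T)=z(T)=0\big)\ge1-\delta$.
\end{enumerate}
\end{theo}

Compared with \cite{HSP}, the data need not be small, the nonlinearity is not truncated, the drift is that of the full model \eqref{eq:det}, and the control may act on the heat equation. However, Theorem \ref{th:as} does not settle the almost sure question of \cite{HSP} in its literal form. That question concerns the simplified model with hinged boundary conditions and controls of finite \emph{expected} energy. We come back to this in Section \ref{sec:further}.

\subsubsection{Controllability of the deterministic system}

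Take $b_1=b_2=0$ and deterministic data, and fix a sample point at which the control succeeds. This gives the following.

\begin{cor}\label{cor:det}
Consider \eqref{eq:det} on $\T$ with a control $h\in L^2((0,T)\times\dom_0)$ acting as in \emph{(I)} or \emph{(II)}. For every $T>0$ and every initial state in $\mathcal X$, the set of states reachable at time $T$ contains zero and is dense in $\mathcal X$.
\end{cor}

\subsubsection{The mechanism}

We first create a large constant flow $y\approx U$ outside the control region. It carries every perturbation of $y$ into that region. Thus $z$ nearly solves the heat equation and can be given almost any shape. We give it the shape of a wave packet of frequency $\eps^{-1}$ and amplitude of order $\eps^{-5}$.

The flow is then released into a rarefaction wave $x/t$, which by itself decays too slowly. The packet forces an oscillation of size $\eps^{-2}$ in $y$, and $yy_x$ turns this oscillation into a mean force. For one value of the amplitude, given to leading order by the first zero of the Bessel function $J_0$, this force stops the flow in a time of order $\eps^2|\log\eps|$. Over the same time the packet dissipates by itself.

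The noise moves the correct amplitude by an amount that is unknown when the packet is prepared. We show that this single number is all that has to be guessed. A guess succeeds with probability at least of order $\eps^{7/4}$, and there is time for about $\eps^{-2}/|\log\eps|$ attempts.

Several ingredients are known. Passing through a large flow is the idea of Coron's return method \cite{Cor}; large constant states of the Burgers equation were reached in \cite{Cor2}. Damping by a background flow of positive slope is classical for the KS equation \cite{NST}. A quadratic term converts oscillating controls into new forces in the method of Agrachev and Sarychev \cite{AS}. A large temperature is used to steer a fluid in \cite{NR,Ris}; there the temperature is transported by the fluid, whereas here $z$ is not transported by $y$. What we add is the braking by a packet that dissipates on its own, and the reduction of the noise to one unknown parameter.

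\subsection{Outline of the paper}

In Section \ref{sec:interval} we prove approximate controllability on an interval on which no boundary condition is imposed. In Section \ref{sec:circle} we pass to the circle and to one control, prove a local exact result, and deduce Theorems \ref{th:as} and \ref{th:stat}. Section \ref{sec:further} contains comments and open questions. Well-posedness is recalled in Appendix \ref{app}.

\section{Approximate controllability on an interval}\label{sec:interval}

We work on $\dom=(1,1+\ell)$. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_{-j}$ for the norm of $H^{-j}$, the dual of $H^j_0$. The goal is Proposition \ref{prop:interval} below. After some preliminaries, its proof has four steps.
\begin{itemize}
\item Step 1: preparation. We reach a large constant flow together with a prescribed heat profile.
\item Step 2: release. The constant flow becomes a rarefaction wave.
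\item Step 3: braking. The wave packet stops this wave, if its amplitude is the right one.
\item Step 4: repeated attempts. We repeat the first three steps until the amplitude is guessed.
\end{itemize}

\subsection{Preliminaries on guided trajectories}\label{sec:prelim}

The processes $\Theta_i(t)=\exp\big(\int_0^tb_i\dd W-\frac12\int_0^tb_i^2\dd t'\big)$ are positive martingales. Their paths are almost surely H\"older continuous of exponent $2/5$. Given a deterministic time $t_*$, we call
\begin{equation}\label{eq:norm}
\theta=\frac{\Theta_1}{\Theta_1(t_*)},\qquad \theta\sigma=\frac{\Theta_2}{\Theta_2(t_*)},\qquad y=\theta u,\qquad z=\theta\sigma v
\end{equation}
the \emph{normalization at $t_*$}. By It\^o's formula, \eqref{eq:main} is equivalent to the pathwise system
\begin{equation}\label{eq:path}
u_t+\LL u+\theta uu_x=\sigma v_x+f_1,\qquad v_t+\HH v=\sigma^{-1}u_x+f_2,
\end{equation}
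with $f_1=\chi_{\dom_0}h_1/\theta$ and $f_2=\chi_{\dom_0}h_2/(\theta\sigma)$. The \emph{energy class}, on $\T$ or on $\dom$, consists of the pairs
\[
(u,v)\in C_t(L^2\times L^2)\cap L^2_t(H^2\times H^1)\cap H^1_t(H^{-2}\times H^{-1}).
\]
On $\T$, system \eqref{eq:path} is well posed in this class by Proposition \ref{prop:wp}.

A \emph{trajectory} is a pair $(u,v)$ in the energy class on $\dom$ that solves \eqref{eq:path} with $f_1=f_2=0$, without any boundary condition. We use the same word for the corresponding pair $(y,z)$; this does not depend on the normalization. Trajectories can be concatenated in time.

\begin{prop}\label{prop:interval}
Let $T,\delta>0$, let $(y_0,z_0)$ be $\fil_0$-measurable with values in $L^2(\dom)^2$, and let $y_1,z_1\in C^\infty(\R)$. There is an adapted trajectory on $[0,T]$, starting from $(y_0,z_0)$, such that
\[
\PP\big(\|y(T)-y_1\|+\|z(T)-z_1\|\le\delta\big)\ge1-\delta .
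\]
\end{prop}

All our trajectories are built as follows. A \emph{reference} is a pair $(\bar u,\bar v)$ in the energy class on $\dom$ with $\bar u\in L^\infty_tW^{1,\infty}_x$. Its \emph{residuals} are
\[
R_1=\bar u_t+\LL\bar u+\theta\bar u\bar u_x-\sigma\bar v_x,\qquad R_2=\bar v_t+\HH\bar v-\sigma^{-1}\bar u_x .
\]
Given an initial state in $L^2(\dom)^2$, the trajectory \emph{guided} by this reference is $(u,v)=(\bar u+w,\bar v+r)$, where
\begin{equation}\label{eq:err}
\begin{cases}
w_t+\LL w+\theta\big(\bar uw+\tfrac12w^2\big)_x=\sigma r_x-R_1&\text{in }\dom,\\
r_t+\HH r=\sigma^{-1}w_x-R_2&\text{in }\dom,\\
w=w_x=r=0&\text{on }\partial\dom,
\end{cases}
\end{equation}
and the initial value of $(w,r)$ is the given state minus that of the reference. It exists and is unique by Proposition \ref{prop:wp}.

Until Step 4, $\theta$ and $\sigma$ are arbitrary positive continuous functions of time. Each construction below is defined for all such functions, although the estimates need more. Each is also \emph{causal}: up to time $t$, it is a measurable function of the initial state and of the coefficients up to time $t$.

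Our main tool says that a large positive flow damps errors, up to the size $(\text{flow})^{7/8}$. Set $\phi(x)=e^{-42x}$.

\begin{lem}\label{lem:stab}
Let $t_1-t_0\le1$ and $\frac12\le\theta,\sigma\le2$ on $[t_0,t_1]$. Suppose that $\bar u=\bar u_0+g$, where $\partial_x\bar u_0\ge0$ and $\bar u_0\ge\mu(t)\ge0$ with $\mu$ continuous, and that
\begin{equation}\label{eq:beta}
\Big|\int_\dom\phi\,(g_x+42g)\varphi^2\dd x\Big|\le\beta(t)\|\varphi\|\|\varphi_{xx}\|\quad\forall\varphi\in H_0^2(\dom),\qquad\int_{t_0}^{t_1}\beta^2\dd t\le\beta_0 .
\end{equation}
Split $R_1=R_a+R_b$, put $K(t',t)=\exp(-10\int_{t'}^t\mu)$, and define
\begin{align*}
\MM(t)&=K(t_0,t)\|w(t_0)\|+\Big(\int_{t_0}^tK(t',t)^2\|R_a\|_{-2}^2\dd t'\Big)^{1/2}+\int_{t_0}^tK(t',t)\|R_b\|\dd t',\\
\RR&=\|r(t_0)\|_{-1}+\int_{t_0}^{t_1}\big(\|R_2\|_{-1}+\MM\big)\dd t .
\end{align*}
There are $c_0,C>0$, depending only on $\beta_0,\gamma,\Gamma,\lambda,c,\ell$, with the following property. If
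\begin{equation}\label{eq:small}
\MM(t)+\RR\le c_0(1+\mu(t))^{7/8}\quad\text{on }[t_0,t_1],
\end{equation}
then $\|w(t)\|\le C(\MM(t)+\RR)$ and $\|r(t)\|_{-1}\le C\RR$ on $[t_0,t_1]$.
\end{lem}

\begin{proof}
Test the second equation of \eqref{eq:err} with $(-\partial_x^2)^{-1}r$, using Dirichlet conditions. We obtain
\begin{equation}\label{eq:hminus}
\frac{\mathrm d}{\mathrm dt}\|r\|_{-1}^2+\Gamma\|r\|^2\le C\|r\|_{-1}^2+C\big(\|w\|+\|R_2\|_{-1}\big)\|r\|_{-1}.
\end{equation}
Hence $N(t)=\sup_{[t_0,t]}\|r\|_{-1}+\|r\|_{L^2(t_0,t;L^2)}$ satisfies
\begin{equation}\label{eq:N}
N(t)\le C\Big(\|r(t_0)\|_{-1}+\int_{t_0}^t(\|w\|+\|R_2\|_{-1})\dd t'\Big).
\end{equation}
Next, let $E=\int\phi w^2$ and test the first equation with $2\phi w$. Integration by parts and interpolation give $2\langle\LL w,\phi w\rangle\ge C^{-1}\|w_{xx}\|^2-CE$, and
\[
2\theta\int\phi w(\bar uw)_x=\theta\int\phi\,(\bar u_x+42\bar u)w^2\ge21\mu E-2\beta\|w\|\|w_{xx}\| .
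\]
The cubic term is bounded by $C\int|w|^3\le C\|w\|^{11/4}\|w_{xx}\|^{1/4}$, and the coupling term by $C\|r\|\|w_{xx}\|$. Young's inequality yields
\[
E'+21\mu E\le C_1\big(1+\beta^2+E^{4/7}\big)E+C\big(\|r\|^2+\|R_a\|_{-2}^2+\|R_b\|E^{1/2}\big).
\]
Suppose that $C_1E^{4/7}\le1+\mu$ on $[t_0,t]$. Gronwall's lemma then gives $\|w\|\le C(\MM+N)$ on this interval. We insert this in \eqref{eq:N} and use Gronwall's lemma again to get $N\le C\RR$. So the conclusion holds on $[t_0,t]$. By \eqref{eq:small}, it implies $C_1E^{4/7}\le\frac12(1+\mu)$ there, if $c_0$ is small. This last inequality also holds at $t_0$, so by continuity we may take $t=t_1$.
\end{proof}

We shall use two more facts. The first is the null controllability of $\partial_t+\HH$ on a bounded interval with Dirichlet conditions, from any open subset and in any time \cite{FI}. Apply it on an interval larger than $\dom$, with the control supported outside $\overline\dom$. For each $\tau>0$ we obtain a linear map $\mathcal N$ on $L^2(\dom)$ such that $V=\mathcal N\varphi$ satisfies
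\begin{equation}\label{eq:heat}
V_t+\HH V=0\ \text{in }\dom,\quad V(0)=\varphi,\quad V=0\ \text{for }t\ge\tau,\quad \|V\|_{C_tL^2\cap L^2_tH^1}\le C_\tau\|\varphi\|.
\end{equation}
The second follows by integration by parts. For $j\in\{1,2\}$, $n\in\mathbb Z\setminus\{0\}$ and $\varphi\in W_0^{j,1}(\dom)$,
\begin{equation}\label{eq:osc}
\Big|\int_\dom a(x)e^{inx/\eps}\varphi\dd x\Big|\le C\eps^j\|a\|_{C^j}\|\varphi\|_{W^{j,1}} .
\end{equation}

\subsection{Step 1: preparation}

\begin{prop}\label{prop:prep}
Let $\tau\in(0,\frac14]$, $\delta,U_*>0$ and $F\in L^2(\dom)$. There is a causal construction which assigns to every initial state a trajectory on $[0,4\tau]$ and a number $U>0$, known at time $2\tau$, with the following property. If $\frac12\le\theta,\sigma\le2$, then
\[
U\ge U_*,\qquad\|u(4\tau)-U\|\le U^{6/7},\qquad\|v(4\tau)-F+\log U\|_{-1}\le\delta .
\]
\end{prop}

\begin{proof}
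In this proof $C$ may depend on $\tau,\delta,F$, but not on the initial state. Let $U_0$ be the maximum of the norm of the initial state and a large constant, depending on $\tau,\delta,U_*,F$. Put $a=U_0^{1/3}$.

\smallskip
\emph{Acceleration.} Let $V=x-ct-\mathcal N(x)$. It solves $V_t+\HH V=0$, with $V(0)=0$ and $V_x=1$ for $t\ge\tau$. On $[0,2\tau]$ we use the reference
\[
\bar u=\bar U(t)+ax,\qquad\bar v=aU_0V,\qquad\text{where}\quad\bar U'=a(\sigma U_0-\theta\bar U),\quad\bar U(0)=U_0 .
\]
Set $U=\bar U(2\tau)>0$. Under the assumption on $\theta$ and $\sigma$, we have $U_0/4\le\bar U\le4U_0$. The residuals are
\[
R_1=\theta a^2x+\sigma aU_0(1-V_x),\qquad R_2=-a/\sigma .
\]
Test \eqref{eq:err} with $w$ and $r$. The cubic term vanishes and $\bar u_x=a$. Thus, for $a$ large,
\[
\frac{\mathrm d}{\mathrm dt}\|w\|^2+\frac a4\|w\|^2\le\frac Ca\big(\|r_x\|^2+\|R_1\|^2\big),\qquad
\frac{\mathrm d}{\mathrm dt}\|r\|^2+\Gamma\|r_x\|^2\le C\big(\|w\|^2+a^2\big).
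\]
We have $\|w(0)\|+\|r(0)\|\le CU_0$ and $\int\|R_1\|^2\le Ca^2U_0^2$. The first inequality therefore gives $\int\|w\|^2\le CU_0^2+Ca^{-2}\int\|r_x\|^2$. Combining this with the second one, we find
\[
\sup\|r\|^2+\int_0^{2\tau}\|r_x\|^2\dd t\le CU_0^2,\qquad\sup\|w\|^2\le CaU_0^2 .
\]
On $[\tau,2\tau]$ we have $\|R_1\|\le Ca^2$, whence
\[
\|w(2\tau)\|^2\le Ce^{-a\tau/4}aU_0^2+Ca^{-1}(U_0^2+a^4)\le CU_0^{5/3}.
\]
In conclusion, $\|u(2\tau)-U\|\le CU^{5/6}$ and $\|v(2\tau)\|\le CU^{4/3}$.

\smallskip
\emph{Shaping the heat component.} On each of the two remaining intervals of length $\tau$ we take $\bar u=U$, and $\bar v$ is a solution of $\bar v_t+\HH\bar v=0$ starting from the current value of $v$. Then $r$ starts from zero and $R_2=0$. We apply Lemma \ref{lem:stab} with $\mu=U$, $g=0$ and $R_b=R_1=-\sigma\bar v_x$. Let $\nu=\|\bar v\|_{L^2_tH^1}$. If $\|w\|\le CU^{5/6}$ at the start of the interval, Young's convolution inequality gives
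\begin{equation}\label{eq:shield}
\|\MM\|_{L^\infty}\le C\big(U^{5/6}+U^{-1/2}\nu\big),\quad\|\MM\|_{L^2}\le C\big(U^{1/3}+U^{-1}\nu\big),\quad\RR\le C\big(U^{-1/6}+U^{-1}\nu\big).
\end{equation}
If $\nu\le CU^{4/3}$, then \eqref{eq:small} holds for $U$ large, and $\|w\|\le CU^{5/6}$ on the whole interval.

On $[2\tau,3\tau]$ we choose $\bar v=\mathcal N(v(2\tau))$, shifted in time. Then $\nu\le CU^{4/3}$. The energy estimate for $r$ and \eqref{eq:shield} give
\[
\|v(3\tau)\|=\|r(3\tau)\|\le C\|w\|_{L^2(2\tau,3\tau;L^2)}\le CU^{1/3}.
\]
Every polynomial in $x$ is the value at time $4\tau$ of a polynomial solution of $P_t+\HH P=0$. Fix such a solution with $\|P(4\tau)-F\|_{-1}\le\delta/2$. On $[3\tau,4\tau]$ we choose
\[
\bar v=P-\log U+\mathcal N\big(v(3\tau)-P(3\tau)+\log U\big),
\]
with $\mathcal N$ shifted in time again. Now $\nu\le CU^{1/3}$, so $\|r(4\tau)\|_{-1}\le CU^{-1/6}$. The result follows, since $U_0$ is large.
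\end{proof}

\subsection{Step 2: release}

We fix the targets $y_1,z_1$ and a small parameter $\eps>0$. From now on, constants may depend on the targets. They do not depend on $\eps$, $\tau$, $U$, the initial state, the amplitude $\alpha$ introduced below, or the coefficients $\theta,\sigma$ subject to \eqref{eq:good}. The symbols $O(\cdot)$ and $o(1)$, as $\eps\to0$, are uniform in the same sense.

Let $j_0$ be the first positive zero of the Bessel function $J_0$. We set
\[
X(s)=J_0(j_0e^{-\Gamma s}),\quad p_*=\frac{X'}X,\quad\alpha_*=\sqrt2\,\Gamma j_0,\quad\varrho(s)=1+\frac1s,\quad S=\frac{12}\Gamma\log\frac1\eps .
\]
The function $X$ increases from $0$ to $1$, and $X'>0$ on $[0,\infty)$. Hence $X$ is comparable to $1/\varrho$, and $0<p_*\le C\varrho$. Moreover, $p_*=1/s+O(1)$ near zero and $p_*=O(e^{-2\Gamma s})$ at infinity. Bessel's equation becomes
\begin{equation}\label{eq:bessel}
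p_*'+p_*^2+\tfrac12\alpha_*^2e^{-2\Gamma s}=0 .
\end{equation}
The amplitude $\alpha$ will be taken in the grid
\[
\mathcal G=\big(\alpha_*+\eps^{9/4}\mathbb Z\big)\cap\big[\alpha_*-2\eps^{1/2},\alpha_*+2\eps^{1/2}\big],\qquad\#\mathcal G\le5\eps^{-7/4}.
\]
The wave packet is the following exact solution of $Z_t+\HH Z=0$:
\begin{equation}\label{eq:packet}
Z(t,x)=\gamma\alpha\eps^{-5}\operatorname{Im}\Big[\Big(x-ct+\frac{2i\Gamma t}\eps\Big)e^{i(x-ct)/\eps-\Gamma t/\eps^2}\Big].
\end{equation}

We also need a rarefaction profile. Choose a smooth nondecreasing function $q_0$ with $q_0(x)=x$ for $x\le\frac12$, $q_0(x)\ge x$ on $[\frac12,1]$, and $q_0=1$ on $[1,\infty)$. Let $q(\vartheta,x)$, $\vartheta\ge0$, be the smooth solution of $q_\vartheta+qq_x=0$ with datum $q_0$. The method of characteristics shows that, for $x\in\dom$,
\[
q(0,x)=1,\qquad q_x\ge0,\qquad q\ge\frac1{1+\vartheta},\qquad q=\frac x{1+\vartheta}\ \text{ for }\vartheta\ge\vartheta_0:=1+2\ell .
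\]
In particular, $\Phi(x)=\int_0^\vartheta q_x\dd\vartheta'-\log(1+\vartheta)$ does not depend on $\vartheta\ge\vartheta_0$.

An \emph{attempt with amplitude $\alpha\in\mathcal G$} begins with the construction of Proposition \ref{prop:prep}, for
\[
4\tau\le\eps^7,\qquad\delta=\eps,\qquad U_*=\eps^{-7},\qquad F=Z(0)+z_1-\Phi-3\log\eps+\log X(\eps).
\]
It is followed by a waiting period of length $t_w\le\eps^7$, which ends at the \emph{release time}. In Steps 2 and 3 we take the release time as the origin of time. We say that the coefficients are \emph{good} if
\begin{equation}\label{eq:good}
|\theta-1|+|\sigma-1|\le\eps^{2/3}\ \text{ on }[-t_w-4\tau,\eps^2S],\qquad|\theta(t)\sigma(t)-1|\le t^{1/3}\ \text{ on }[0,\eps^3].
\end{equation}
Let $t^+=\max(t,0)$ and $\vartheta(t)=U\int_0^{t^+}\theta\dd t'$. On $[-t_w,\eps^3]$ we use the reference
\[
\bar u=Uq(\vartheta(t),x),\qquad\bar v=F-\log U+Z(t^+)-Z(0)+\int_0^{t^+}\sigma^{-1}\bar u_x\dd t' .
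\]
It is constant in time during the waiting period, so $t_w$ need not be known in advance.

\begin{lem}\label{lem:release}
If $\eps$ is small and the coefficients are good, then
\[
\|u(\eps^3)-\eps^{-3}x\|\le C\eps^{-5/2},\qquad\|v(\eps^3)-Z(\eps^3)-z_1-\log X(\eps)\|_{-1}\le C\eps^{1/2}.
\]
\end{lem}

\begin{proof}
We apply Lemma \ref{lem:stab} with $g=0$ and $\mu=U/(1+2Ut^+)\ge\eps^{-3}/3$. We have $\bar u_t+\theta\bar u\bar u_x=0$. Since $q_{xx}=0$ for $\vartheta\ge\vartheta_0$, we also have $|\LL\bar u|\le C\mu$. For the same reason, the first two $x$-derivatives of $\bar v-Z(t^+)$ are bounded. Take $R_a=-\sigma Z_x(t^+)$. By \eqref{eq:osc},
\[
\|R_a\|_{-2}\le C\eps^{-4},\qquad\|R_b\|\le C\mu,\qquad\|R_2\|_{-1}\le C+C\eps^{-6}\mathbf 1_{t<0}.
\]
The function $\mu$ is nonincreasing, $K(-t_w,t)\le(\mu(t)/U)^5$, and $\int K(-t_w,t)\dd t\le1/U$. Hence
\[
\MM(t)\le U^{6/7}K(-t_w,t)+C\eps^{-4}\mu^{-1/2}+C\le C\mu^{6/7},\qquad\RR\le C\eps^{1/2}.
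\]
Thus \eqref{eq:small} holds, and we obtain $\|w(\eps^3)\|\le C\eps^{-5/2}$ and $\|r(\eps^3)\|_{-1}\le C\eps^{1/2}$.

It remains to evaluate the reference. We have $1+\vartheta(\eps^3)=U\eps^3(1+O(\eps^{2/3}))$, so $\bar u(\eps^3)=\eps^{-3}x+O(\eps^{-7/3})$. Since $0\le\bar u_x\le C/t$, the second condition in \eqref{eq:good} gives
\[
\int_0^{\eps^3}\sigma^{-1}\bar u_x\dd t=\int_0^{\eps^3}\theta\bar u_x\dd t+O(\eps)=\Phi+\log U+3\log\eps+O(\eps^{2/3}).
\]
The definition of $F$ now yields the result.
\end{proof}

\subsection{Step 3: braking}

The last part of the attempt takes place on $[\eps^3,\eps^2S]$. We use the time $s=t/\eps^2\in[\eps,S]$ and regard $\theta,\sigma$ as functions of $s$. A prime on a function of $s$ denotes $\mathrm d/\mathrm ds$.

\subsubsection{The choice of the amplitude}

Define $A$ and $p=p_\alpha$ by
\begin{align}
\eps^2A'+\gamma A&=\gamma\sigma e^{-\Gamma s},&A(\eps)&=e^{-\Gamma\eps},\label{eq:A}\\
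p'+\theta\big((p^+)^2+\tfrac12\alpha^2A^2\big)&=0,&p(\eps)&=p_*(\eps).\label{eq:p}
\end{align}
The positive part prevents blow-up. We say that $\alpha$ is \emph{right} if
\begin{equation}\label{eq:right}
0\le p_\alpha(S)\le\eps^{17/8}.
\end{equation}
Since $p_\alpha$ is nonincreasing, this implies $p_\alpha\ge0$ on $[\eps,S]$.

\begin{lem}\label{lem:tune}
If $\eps$ is small and the coefficients are good, then some $\alpha\in\mathcal G$ is right. Moreover,
\begin{equation}\label{eq:pclose}
|p_\alpha-p_*|\le C\eps^{1/2}\varrho\quad\text{on }[\eps,S],\qquad\text{whenever }|\alpha-\alpha_*|\le2\eps^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
Equation \eqref{eq:A} gives $A=e^{-\Gamma s}(1+O(\eps^{2/3}))$. Since $(p^+)^2$ is nondecreasing in $p$, the map $\alpha\mapsto p_\alpha(s)$ is nonincreasing and $C$-Lipschitz near $\alpha_*$, uniformly in $s$.

Let $\alpha_\pm=\alpha_*\pm\eps^{1/2}$, $\kappa_\pm=1\pm2\eps^{2/3}$ and $P_\pm=\kappa_\pm p_*$. By \eqref{eq:bessel},
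\[
P_\pm'+\theta\big(P_\pm^2+\tfrac12\alpha_\pm^2A^2\big)=\kappa_\pm(\theta\kappa_\pm-1)p_*^2+\tfrac12\big(\theta\alpha_\pm^2A^2-\kappa_\pm\alpha_*^2e^{-2\Gamma s}\big).
\]
Both terms on the right have the sign $\pm$, and the second has modulus at least $C^{-1}\eps^{1/2}e^{-2\Gamma s}$. Hence $e_\pm=\pm(P_\pm-p_{\alpha_\pm})$ satisfies
\[
e_\pm'+k_\pm e_\pm\ge C^{-1}\eps^{1/2}e^{-2\Gamma s},\qquad e_\pm(\eps)\ge0,\qquad0\le k_\pm\le4\max(P_\pm,p_{\alpha_\pm}).
\]
It follows that $e_\pm\ge0$. Together with the Lipschitz bound, this proves \eqref{eq:pclose}.

In turn, \eqref{eq:pclose} gives $\int_1^Sk_\pm\dd s\le C$, so that $e_\pm(S)\ge C^{-1}\eps^{1/2}$. As $P_\pm(S)=O(\eps^{24})$, we get $p_{\alpha_+}(S)<0<p_{\alpha_-}(S)$. Thus $p_{\alpha_0}(S)=0$ for some $\alpha_0\in(\alpha_-,\alpha_+)$. The largest grid point $\alpha\le\alpha_0$ satisfies $0\le p_\alpha(S)\le C\eps^{9/4}$, and so it is right.
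\end{proof}

\subsubsection{Construction of the reference}

Let $\xi=x/\eps$ and $D=\partial_\xi+\eps\partial_x$, and let $\langle\cdot\rangle$ denote the mean in $\xi$. We write $G\in\OO_j$ if $G(s,x,\xi)$ is a trigonometric polynomial in $\xi$ of bounded degree, $\langle G\rangle=0$, and
\[
|\partial_x^nG|\le C_n\,\varrho(s)^je^{-\Gamma s/2}\qquad\text{for all }n\ge0,\ s\in[\eps,S],\ x\in\overline\dom .
\]
As before, bounds are claimed for good coefficients only. Since $\eps\varrho\le2$, we have $\eps\OO_{j+1}\subset\OO_j$.

Taylor's formula in \eqref{eq:packet}, at fixed $(s,x,\xi)$, gives $\eps^5Z=\mathsf Z=\sum_{j=0}^3\eps^j\mathsf Z_j+\eps^4\OO_0$, where $\mathsf Z_j\in\OO_0$ and
\[
\mathsf Z_0=\gamma\alpha e^{-\Gamma s}x\sin\xi,\qquad\mathsf Z_1=\gamma\alpha se^{-\Gamma s}(2\Gamma-cx)\cos\xi .
\]
We also expand
\[
\mathsf L:=\gamma D^4+\eps D^3+\eps^2\lambda D^2=\sum_{i=0}^4\eps^i\mathsf L_i,\qquad\mathsf L_0=\gamma\partial_\xi^4,\quad\mathsf L_1=(4\gamma\partial_x+1)\partial_\xi^3 .
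\]
We take $\bar u=\eps^{-2}\mathsf U(s,x,x/\eps)$, with $\mathsf U=\sum_{j=0}^3\eps^j\mathsf U_j$ and
\[
\mathsf U_0=p(s)x+g_0,\qquad\mathsf U_1=g_1,\qquad\mathsf U_2=m(s,x)+g_2,\qquad\mathsf U_3=g_3,\qquad\langle g_j\rangle=0 .
\]
For such a function,
\begin{equation}\label{eq:scaled}
\eps^6\big(\bar u_t+\LL\bar u+\theta\bar u\bar u_x-\sigma Z_x\big)=\eps^2\mathsf U_s+\mathsf L\mathsf U+\tfrac12\eps\theta D(\mathsf U^2)-\sigma D\mathsf Z .
\end{equation}

\emph{The oscillating terms.} Put $\mathsf N_j=\frac12\sum_{i=0}^j\mathsf U_i\mathsf U_{j-i}$ and $\mathsf N_{-1}=0$. We define $g_0=\alpha A(s)\,x\cos\xi$. By \eqref{eq:A}, it solves $(\eps^2\partial_s+\gamma\partial_\xi^4)g_0=\sigma\partial_\xi\mathsf Z_0$. For $j=1,2,3$ we define $g_j$ by $g_j|_{s=\eps}=0$ and
\begin{equation}\label{eq:gj}
\begin{split}
(\eps^2\partial_s+\gamma\partial_\xi^4)g_j={}&\sigma(\partial_\xi\mathsf Z_j+\partial_x\mathsf Z_{j-1})-\sum_{i=1}^j\mathsf L_ig_{j-i}\\
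&-\theta\partial_\xi\mathsf N_{j-1}-\theta\partial_x\big(\mathsf N_{j-2}-\langle\mathsf N_{j-2}\rangle\big).
\end{split}
\end{equation}
Keeping $\eps^2\partial_s$ on the left avoids differentiating $\theta$ and $\sigma$. The function $m$, defined below, enters only the equation for $g_3$.

On the mode $e^{in\xi}$, $n\ne0$, equation \eqref{eq:gj} is solved by integration over $s'\in[\eps,s]$ against the kernel $\eps^{-2}e^{-\gamma n^4(s-s')/\eps^2}$. Since $\varrho(s')\le\varrho(s)e^{(s-s')/\eps}$, this operation preserves $\OO_j$ when $\eps$ is small. By \eqref{eq:pclose}, $|p|\le C\varrho$. Hence $g_j\in\OO_j$ for $j\le2$.

For $j=1$, every term on the right of \eqref{eq:gj} is odd in $\xi$. So $g_1$ is odd, while $g_0$ is even, and
\begin{equation}\label{eq:parity}
\langle g_0g_1\rangle=0 .
\end{equation}
This identity is exact for all $\theta$ and $\sigma$. It is the reason why only one parameter has to be guessed.

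Let $g_0^*=\alpha_*e^{-\Gamma s}x\cos\xi$. Define $g_1^*,g_2^*$ for $s>0$, with zero mean in $\xi$, by the same recursion with $\theta=\sigma=1$, $\alpha=\alpha_*$ and $p=p_*$, omitting $\eps^2\partial_s$ and the initial condition. These functions are polynomials in $x$. They depend neither on $\eps$ nor on $\theta,\sigma$.

The kernels above are approximate identities of mass $1/(\gamma n^4)$. By induction, using \eqref{eq:good} and \eqref{eq:pclose}, we get $g_j\to g_j^*$ for $j\le2$, with all $x$-derivatives, locally uniformly in $s>0$. The convergence is uniform over $\alpha\in\mathcal G$ and over good coefficients. Set
\[
Q=\big\langle g_0g_2+\tfrac12g_1^2\big\rangle,\qquad Q_*=\big\langle g^*_0g^*_2+\tfrac12(g_1^*)^2\big\rangle .
\]
Both are polynomials in $x$ with coefficients $O(\varrho^2e^{-\Gamma s})$. Therefore
\begin{equation}\label{eq:Q}
\int_\eps^S\varrho^{-2}\,\|\partial_x(\theta Q-Q_*)\|\dd s=o(1).
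\end{equation}

\emph{The mean corrector.} Let $Y$ be a primitive of $y_1$, and let $\zeta\in C_c^\infty(\R)$ be equal to one near $\overline\dom$. We define
\[
m(s,x)=\partial_x\Big[(\zeta Y)\Big(\frac x{X(s)}\Big)+\int_s^\infty(\zeta Q_*)\Big(s',\frac{xX(s')}{X(s)}\Big)\dd s'\Big],
\]
where $\zeta$ acts on the space variable. This function is deterministic. The curves $x=\mathrm{const}\cdot X(s)$ are the characteristics of $\partial_s+p_*x\partial_x$. Hence
\begin{equation}\label{eq:m}
m_s+\partial_x(p_*xm+Q_*)=0\ \text{ in }\dom,\qquad m(s)\to y_1\ \text{ uniformly on }\dom\text{ as }s\to\infty .
\end{equation}
Since $x\ge1$, the factors $1/X(s)$ and $X(s')/X(s)$ are bounded wherever the corresponding terms do not vanish. Thus $|\partial_x^nm|\le C_n\big(1+\int_s^\infty\varrho^2e^{-\Gamma s'}\dd s'\big)\le C_n\varrho$ on $\dom$. It follows that $g_3\in\OO_3$.

\smallskip
\emph{The heat component.} We complete the reference with
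\[
\bar v=Z+z_1+\Lambda(s)+\eps^{-1}B(s)\,x\sin\xi,
\]
where
\[
\Lambda(s)=\log X(\eps)+\int_\eps^s\sigma^{-1}p\dd s',\qquad B'+\Gamma B=-\sigma^{-1}\alpha A,\quad B(\eps)=0 .
\]
Note that $Bx\sin\xi\in\OO_0$.

\subsubsection{The error estimate}

\begin{prop}\label{prop:attempt}
If the coefficients are good and $\alpha\in\mathcal G$ is right, then at the end of the attempt
\[
\|u(\eps^2S)-y_1\|+\|v(\eps^2S)-z_1\|_{-1}=o(1),
\]
whatever the state was at its beginning.
\end{prop}

\begin{proof}
We apply Lemma \ref{lem:stab} on $[\eps^3,\eps^2S]$ with
\[
\bar u_0=\eps^{-2}px,\qquad\mu=\eps^{-2}p\ge0,\qquad g=\eps^{-2}G+m,\qquad G=\sum_{j=0}^3\eps^jg_j\in\OO_0 .
\]
We have $\phi(g_x+42g)=\eps^{-3}\OO_0+O(\varrho)$, and $\|\varphi^2\|_{W^{2,1}}\le C\|\varphi\|\|\varphi_{xx}\|$ for $\varphi\in H^2_0$. By \eqref{eq:osc}, condition \eqref{eq:beta} holds with $\beta=C(\eps^{-1}e^{-\Gamma s/2}+\varrho)$. Since $\mathrm dt=\eps^2\mathrm ds$, we have $\int\beta^2\dd t\le C$.

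\smallskip
\emph{The residuals.} Let $R_b$ be the $\xi$-mean of $R_1$ and let $R_a=R_1-R_b$. The equations for $g_0,\dots,g_3$ cancel the oscillating terms of orders $0$ to $3$ in \eqref{eq:scaled}. What remains is a finite sum of terms in $\eps^n\OO_n$ with $n\ge4$, and so it lies in $\eps^4\OO_4$. The last term of $\bar v$ adds an element of $\eps^{-2}\OO_0$ to $R_1$. Thus $R_a\in\eps^{-2}\OO_4$, and \eqref{eq:osc} gives
\begin{equation}\label{eq:Ra}
\|R_a\|_{-2}\le C\varrho^4e^{-\Gamma s/2}.
\end{equation}
The mean part is
\[
R_b=\eps^{-4}p'x+\eps^{-2}m_s+\LL m+\tfrac12\eps^{-4}\theta\,\partial_x\big[(px+\eps^2m)^2+\langle G^2\rangle\big]-\sigma\partial_xz_1 .
\]
By \eqref{eq:parity}, $\frac12\langle G^2\rangle=\frac14\alpha^2A^2x^2+\eps^2Q+O(\eps^3\varrho^3)$, and this expansion can be differentiated in $x$. The terms of order $\eps^{-4}$ cancel by \eqref{eq:p}, since $p\ge0$. Using \eqref{eq:m}, we obtain
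\[
R_b=\eps^{-2}\partial_x\big[(\theta p-p_*)xm+\theta Q-Q_*\big]+O(\eps^{-1}\varrho^3).
\]
By \eqref{eq:pclose} and \eqref{eq:Q},
\begin{equation}\label{eq:Rb}
\int_\eps^S\varrho^{-2}\|R_b\|\,\eps^2\dd s\le C\eps^{1/2}S+o(1)+C\eps\int_\eps^S\varrho\dd s=o(1).
\end{equation}
In $R_2$, the choice of $\Lambda$ cancels the term $\eps^{-2}\sigma^{-1}p$, and the choice of $B$ cancels the terms in $\eps^{-3}x\sin\xi$. As $G-g_0\in\eps\OO_1$, we are left with $R_2=\eps^{-2}\OO_1+O(\varrho)$. Hence
\[
\|R_2\|_{-1}\le C\eps^{-1}\varrho,\qquad\int\|R_2\|_{-1}\dd t\le C\eps|\log\eps| .
\]

\emph{The condition \eqref{eq:small}.} At $s=\eps$ we have $\bar u=\eps^{-3}x+O(\eps^{-2})$. Lemma \ref{lem:release} therefore gives $\|w\|\le C\eps^{-5/2}$ and $\|r\|_{-1}\le C\eps^{1/2}$ at that time. By \eqref{eq:pclose}, for $\eps\le s'\le s\le S$,
\[
K(\eps^2s',\eps^2s)\le C\Big(\frac{X(s')}{X(s)}\Big)^{10}\le C\Big(\frac{\varrho(s)}{\varrho(s')}\Big)^{10}.
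\]
So the first term of $\MM$ is at most $C\eps^{-5/2}(\eps\varrho)^{10}$. By \eqref{eq:Ra}, the second is at most $C\eps\varrho^4\min(s,1)^{1/2}$. By \eqref{eq:Rb}, the third is at most $o(1)\varrho^2$. Consequently
\[
\MM\le C\eps\varrho^{7/2}+o(1)\varrho^2,\qquad\RR\le C\eps^{1/2}.
\]
For $s\ge1$ this gives $\MM+\RR=o(1)$. For $s\le1$ we have $\mu\ge C^{-1}\eps^{-2}\varrho$, and
\[
\eps\varrho^{7/2}=(\eps\varrho)^{8/3}(\eps^{-2}\varrho)^{5/6},\qquad\varrho^2=(\eps\varrho)^{4/3}(\eps^{-2}\varrho)^{2/3}.
\]
Thus $\MM+\RR\le C\mu^{5/6}$ there, with $\mu\ge C^{-1}\eps^{-2}$. In both ranges \eqref{eq:small} holds for $\eps$ small. Lemma \ref{lem:stab} gives $\|w\|+\|r\|_{-1}=o(1)$ at $s=S$.

\smallskip
\emph{The final value of the reference.} Since $e^{-\Gamma S/2}=\eps^6$, all oscillating terms of $\bar u$ and $\bar v$, including $Z$, are $O(\eps)$ at $s=S$. Moreover, $\eps^{-2}p(S)\le\eps^{1/8}$ by \eqref{eq:right}, and $m(S)=y_1+o(1)$ by \eqref{eq:m}. Finally, \eqref{eq:good} and \eqref{eq:pclose} give
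\[
\Lambda(S)=\log X(S)+O(\eps^{1/2}|\log\eps|)=o(1).
\]
Hence $(\bar u,\bar v)=(y_1,z_1)+o(1)$ at $s=S$.
\end{proof}

A short pause improves the norm in which the target is approached.

\begin{lem}\label{lem:hold}
Let $0<\eta\le\frac12$, and use the constant reference $(y_1,z_1)$ on a time interval of length between $\eta$ and $2\eta$. Suppose that $\frac12\le\theta,\sigma\le2$ and that initially $\|w\|+\|r\|_{-1}\le\eta$. Then $\|w\|+\|r\|\le C\eta^{1/2}$ at the final time.
\end{lem}

\begin{proof}
The residuals are bounded. Let $e=\|w\|^2+\|r\|_{-1}^2$. Test the first equation of \eqref{eq:err} with $w$, bound the coupling term by $C\|r\|\|w_x\|$, and add \eqref{eq:hminus}. Interpolation gives
\[
e'+\tfrac\Gamma2\|r\|^2\le Ce+Ce^{1/2}.
\]
Hence $\sup e+\int\|r\|^2\dd t\le C\eta^2$, and $\|r\|^2\le C\eta$ at some time. From that time on we apply the energy inequality \eqref{eq:energy}.
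\end{proof}

\subsection{Step 4: repeated attempts}

\begin{proof}[Proof of Proposition \ref{prop:interval}]
We shall choose first $\eta>0$ small, and then $\eps$ small in terms of $\eta$. Set
\[
d=2\eps^2S,\qquad n=\lfloor\eta/d\rfloor,\qquad t_j=T-2\eta+jd\quad(0\le j\le n).
\]
On $[0,t_0]$ we use the zero reference. For $j<n$, the $j$-th attempt starts at $t_j$ and uses the normalization \eqref{eq:norm} at $t_j$.

\smallskip
\emph{The release times.} Almost surely, the set $\{t>t_j:\Theta_2(t)=\Theta_2(t_j)\}$ accumulates at $t_j$. Indeed, by the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, $\Theta_2(t)-\Theta_2(t_j)$ is a Brownian motion run with a continuous clock. Either the clock stays at zero for a while, or it passes through arbitrarily small positive zeros of that Brownian motion.

We can therefore fix a deterministic $\tau\in(0,\eps^7/4]$ such that, for each $j<n$, the equality $\Theta_2(t)=\Theta_2(t_j)$ holds for some $t\in[t_j+4\tau,t_j+\eps^7]$ with probability at least $1-\eps$. The release time is the first such $t$, or $t_j+\eps^7$ if there is none. It is a stopping time, and the attempt ends before $t_{j+1}$.

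Let $E_j\in\fil_{t_{j+1}}$ be the event that the coefficients of the $j$-th attempt are good. When the equality above occurs, $\theta\sigma=1$ at the release time. Also $d^{2/5}=o(\eps^{2/3})$. Since $\Theta_1$ and $\Theta_2$ are almost surely positive and $\frac25$-H\"older continuous on $[0,T]$, we conclude that
\begin{equation}\label{eq:Ej}
\max_{j<n}\PP(E_j^c)\to0\qquad\text{as }\eps\to0 .
\end{equation}

\emph{The amplitudes.} For $\alpha\in\mathcal G$, let $\Omega_{j,\alpha}\in\fil_{t_{j+1}}$ be the event that $E_j$ occurs and $\alpha$ is right for the $j$-th attempt. It depends only on $\Theta_1$ and $\Theta_2$. By Lemma \ref{lem:tune}, these events cover $E_j$. Let $\alpha_j$ be the smallest maximizer of $\alpha\mapsto\PP(\Omega_{j,\alpha}\mid\fil_{t_j})$. It is $\fil_{t_j}$-measurable, and $\Omega_j=\Omega_{j,\alpha_j}$ satisfies
\begin{equation}\label{eq:guess}
\PP(\Omega_j\mid\fil_{t_j})\ge\frac{\PP(E_j\mid\fil_{t_j})}{\#\mathcal G}.
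\end{equation}

We run the $j$-th attempt with amplitude $\alpha_j$, and then use the constant reference $(y_1,z_1)$ until $t_{j+1}$. If $\Omega_j$ has occurred, or if $j=n-1$, we keep this reference and this normalization until $T$. Otherwise we start the next attempt. All the constructions are causal, so the resulting trajectory is adapted.

Let $\Xi_j=\bigcap_{i<j}\Omega_i^c\in\fil_{t_j}$. The events $\Xi_j\cap\Omega_j$ are disjoint. By \eqref{eq:guess},
\[
1\ge\sum_{j<n}\PP(\Xi_j\cap\Omega_j)\ge\frac1{\#\mathcal G}\sum_{j<n}\PP(\Xi_j\cap E_j)\ge\frac n{\#\mathcal G}\Big(\PP(\Xi_n)-\max_{j<n}\PP(E_j^c)\Big).
\]
Since $\#\mathcal G/n\le C\eta^{-1}\eps^{1/4}|\log\eps|$, this and \eqref{eq:Ej} show that $\PP(\Xi_n)\to0$ as $\eps\to0$.

\smallskip
\emph{Conclusion.} Let $\Omega^\eta$ be the event that $|\Theta_i(t)/\Theta_i(t')-1|\le\eta^{1/3}$ for $i=1,2$ and all $t,t'\in[T-2\eta,T]$. Its probability tends to one as $\eta\to0$. On $\Omega^\eta\setminus\Xi_n$ some attempt succeeds before $T-\eta$. For $\eps$ small, Proposition \ref{prop:attempt}, Lemma \ref{lem:hold} and \eqref{eq:norm} give on this event
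\[
\|y(T)-y_1\|+\|z(T)-z_1\|\le C\eta^{1/3}.
\]
It suffices to take $\eta$ small and then $\eps$ small.
\end{proof}

\section{Controllability with one localized control}\label{sec:circle}

In this section, norms are taken on $\T$.

\subsection{Approximate controllability result}

A cut-off produces sources in both equations, and we then remove one of them by using the coupling. This is the fictitious control method; see for instance \cite{CL}.

\begin{proof}[Proof of Theorem \ref{th:stat}, a)]
By density, we may assume that $(y_1,z_1)$ is smooth. After a translation, the point $1$ lies in the interior of a closed arc $\dom_1\subset\dom_0$, with $\dom_1\ne\T$. We identify $\T\setminus\{1\}$ with $\dom$ and use the normalization at time $0$.

Let $(u,v)$ be the trajectory of Proposition \ref{prop:interval}, with a small tolerance $\eta<T$. Let $\kappa$ be a smooth function of time with $\kappa=0$ on $[0,T-\eta]$ and $\kappa(T)=1$. The pair
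\[
(u^\circ,v^\circ)=(1-\kappa)\big(e^{-t\partial_x^4}y_0,\,e^{t\partial_x^2}z_0\big)+\kappa\Big(\frac{y_1}{\Theta_1(T-\eta)},\frac{z_1}{\Theta_2(T-\eta)}\Big)
\]
is adapted and lies in the energy class on $\T$. Take $\psi\in C_c^\infty(\dom)$ equal to one outside $\dom_1$, and set
\[
(\hat u,\hat v)=\psi\,(u,v)+(1-\psi)(u^\circ,v^\circ).
\]
Let $\psi_0$ be smooth, supported in $\dom_1$, with integral one. In case (I) we subtract $\psi_0\int_\T\hat v$ from $\hat v$. In case (II) we subtract $\psi_0\int_\T\hat u$ from $\hat u$.

The data and the target lie in $\mathcal X$. So the corrected pair still starts from $(y_0,z_0)$, and $(\Theta_1\hat u,\Theta_2\hat v)(T)\to(y_1,z_1)$ in probability as $\eta\to0$. We fix $\eta$ small. The pair $(\hat u,\hat v)$ solves \eqref{eq:path} on $\T$ with adapted sources $f_1\in L^2_tH^{-2}$ and $f_2\in L^2_tH^{-1}$, both supported in $\dom_1$.

For any such source $f$, we define $f^n$ as follows. Multiply $f$ by the indicator of $(1/n,T-2/n)$, and convolve it with a mollifier supported in $\{0<t<1/n,\ |x|<1/n\}$. Then $f^n$ is adapted and smooth. For large $n$ it is compactly supported in $(0,T)\times\dom_0$. Almost surely, $f^n\to f$ in the space to which $f$ belongs.

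\smallskip
\emph{Case} (I). Since $\hat v$ has zero mean, so has $f_2$. As $\T\setminus\dom_1$ is connected, we can write $f_2=\sigma^{-1}\Psi_x$ with $\Psi\in L^2_tL^2$ adapted and supported in $\dom_1$. Let $(u^n,v^n)$ solve \eqref{eq:path} with datum $(y_0,z_0)$ and sources $f_1^n$ and $\sigma^{-1}\Psi^n_x$. By Proposition \ref{prop:wp}, $(u^n,v^n)(T)\to(\hat u,\hat v)(T)$ almost surely.

The pair $(u^n+\Psi^n,v^n)$ has the same initial and final values as $(u^n,v^n)$. It solves \eqref{eq:path} with no source in the second equation. The source in the first one is
\[
f_1^n+\Psi_t^n+\LL\Psi^n+\theta\big(u^n\Psi^n+\tfrac12(\Psi^n)^2\big)_x ,
\]
which is adapted, supported in $\dom_0$, and almost surely in $L^2_tL^2$.

\smallskip
\emph{Case} (II). Now $f_1$ has zero mean, so $f_1=\sigma\Psi_x$ with $\Psi\in L^2_tH^{-1}$ adapted and supported in $\dom_1$. Let $(u^n,v^n)$ correspond to the sources $\sigma\Psi^n_x$ and $f_2^n$. Again its final value converges. The pair $(u^n,v^n+\Psi^n)$ solves \eqref{eq:path} with no source in the first equation and with the source $f_2^n+\Psi^n_t+\HH\Psi^n$ in the second.

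\smallskip
In both cases, for $n$ large, we obtain an admissible control that brings the state within $\delta$ of the target with probability at least $1-\delta/2$. Switch it off when its energy reaches a constant $M$. For $M$ large, this changes it only on an event of probability at most $\delta/2$.
\end{proof}

\subsection{Local null controllability result}

We follow the Lebeau--Robbiano strategy \cite{LR}. The low frequencies are damped by a feedback, as in \cite{Xia,HLP3,HSP2}, which makes the control causal. We use the classical spectral inequality (see \cite{LR} or \cite[(1.9)]{HSP2}): every trigonometric polynomial $\varphi$ of degree at most $N$, with $N\ge1$, satisfies $\|\varphi\|\le e^{CN}\|\varphi\|_{L^2(\dom_0)}$.

\begin{prop}\label{prop:local}
Let $T>0$ and $M\ge1$. There are $\delta_0>0$ and a causal rule with the following properties. To each initial state in $\mathcal X$ and each pair of positive continuous functions $\theta,\sigma$, the rule assigns a source $f$ for the controlled equation of \eqref{eq:path}, vanishing outside $\dom_0$, with $\|f\|_{L^2_tL^2}\le1$. If $M^{-1}\le\theta,\sigma\le M$ and the initial state has norm at most $\delta_0$, then $u(T)=v(T)=0$.
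\end{prop}

\begin{proof}
Constants may depend on $M$. Let $N$ be large and let $\Pi_N$ be the projection on the Fourier modes $|n|\le N$. By the spectral inequality and duality, we can prescribe $\Pi_Nf$ freely, with $f$ vanishing outside $\dom_0$, depending linearly on $\Pi_Nf$, and satisfying $\|f\|\le e^{CN}\|\Pi_Nf\|$.

\smallskip
\emph{The linear system.} We first drop the term $\theta uu_x$. For $|n|\le N$, let $\mathsf a$ and $\mathsf b$ be the $n$-th Fourier coefficients of the controlled and the uncontrolled component, and let $k=2\pi n/\ell$. Then
\[
\mathsf a'=\lambda_1\mathsf a+ik\varsigma^{-1}\mathsf b+\hat f_n,\qquad\mathsf b'=\lambda_2\mathsf b+ik\varsigma\mathsf a,\qquad|\lambda_1|+|\lambda_2|\le CN^4,
\]
where $\varsigma=\sigma^{-1}$ in case (I) and $\varsigma=\sigma$ in case (II).

For $n=0$ we have $\mathsf b=0$ and $\lambda_1=0$, and we take $\hat f_0=-N^4\mathsf a$. For $n\ne0$ we put $\mathsf d=ik\mathsf a+N^5\mathsf b$ and take $\hat f_n=-N^{20}\mathsf d/(ik)$. This defines a real source, and
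\[
\mathsf b'=(\lambda_2-\varsigma N^5)\mathsf b+\varsigma\mathsf d,\qquad|\mathsf d'+N^{20}\mathsf d|\le CN^{10}(|\mathsf b|+|\mathsf d|).
\]
By Young's inequality, $(|\mathsf b|^2+|\mathsf d|^2)'\le-2N^4(|\mathsf b|^2+|\mathsf d|^2)$ for $N$ large. If $\nu$ is the norm of the initial state, we get
\[
\|\Pi_N(u,v)(t)\|+\|f(t)\|\le e^{CN-N^4t}\nu .
\]
The modes $|n|>N$ are dissipated at a rate at least $c_1N^2$, with $c_1>0$, and are forced only by $f$. Hence $\|(u,v)(t)\|\le e^{CN-c_1N^2t}\nu$.

\smallskip
\emph{The nonlinear system.} Apply the same source, which is causal, to \eqref{eq:path}. By \eqref{eq:energy}, the solution is bounded by $e^{CN}\nu$ for $t\le1$. Its difference from the linear solution solves the linear system with source $-\theta uu_x$, and $\|uu_x\|_{-2}\le C\|u\|^2$. So there is a constant $C_1$ such that, for $t\le1$,
\begin{equation}\label{eq:step}
\|f\|_{L^2(0,t;L^2)}\le e^{C_1N}\nu,\qquad\|(u,v)(t)\|\le e^{C_1N-c_1N^2t}\nu+e^{C_1N}\nu^2 .
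\end{equation}

We use this construction on consecutive intervals of length $j^{-2}$, with $N=j^4$, for $j\ge j_1$. The state stays in $\mathcal X$. Let $\nu_j$ be its norm at the start of the $j$-th interval. If $\nu_j\le e^{-2C_1j^4}$, then \eqref{eq:step} gives
\[
\nu_{j+1}\le e^{-c_1j^6}+e^{-3C_1j^4}\le e^{-2C_1(j+1)^4},
\]
provided that $j_1$ is large. We also require $\sum_{j\ge j_1}j^{-2}\le T$ and $\sum_{j\ge j_1}e^{-C_1j^4}<1$, and we set $\delta_0=e^{-2C_1j_1^4}$.

Under the stated assumptions, the total source has norm less than one and the state vanishes at the limit of the intervals. We take $f=0$ afterwards. To cover all other data and coefficients, we switch the source off if its norm reaches one.
\end{proof}

\subsection{Global and almost sure null controllability}

All the preceding results apply from any deterministic initial time, by shifting the filtration.

\begin{proof}[Proof of Theorem \ref{th:stat}, b)]
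Use the normalization at $T/2$. Choose $M$ such that $M^{-1}\le\theta,\sigma\le M$ on $[T/2,T]$ with probability at least $1-\delta/3$. Let $\delta_0$ be given by Proposition \ref{prop:local} for this $M$ and the time $T/2$. By part a), we can make the norm of the state at $T/2$ at most $\delta_0$, with probability at least $1-\delta/3$.

On $[T/2,T]$ we use Proposition \ref{prop:local}. The resulting control is admissible, and it drives the state to zero with probability at least $1-2\delta/3$. Finally, we switch it off when its energy reaches a large constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:as}]
Let $T_j=T(1-2^{-j})$ for $j\ge0$. On $[T_j,T_{j+1}]$, take the control given by Theorem \ref{th:stat}, b), with $\delta=2^{-j}$ and the $\fil_{T_j}$-measurable datum $(y,z)(T_j)\in\mathcal X$. Multiply it by the indicator of the event $\{(y,z)(T_j)\ne0\}$. By pathwise uniqueness, a state that vanishes at some $T_j$ stays zero, and
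\[
\PP\big((y,z)(T_{j+1})\ne0\big)\le2^{-j}.
\]
Hence, almost surely, the state and the control vanish from some $T_j$ on. Only finitely many intervals then contribute to the energy. So the control is admissible, and $y(T)=z(T)=0$ almost surely.
\end{proof}

\section{Further remarks and conclusions}\label{sec:further}

\begin{enumerate}
\item \emph{The expected energy.} Theorem \ref{th:as} gives probability one with almost surely finite energy. Theorem \ref{th:stat} gives bounded energy with probability close to one. We do not know whether probability one and finite expected energy can be achieved together. Our construction gives no moment bound for the first control, since the cost of an attempt grows very quickly as $\eps\to0$.

\item \emph{Other boundary conditions.} Data on a bounded interval can be extended, with zero mean, to a longer circle whose control region avoids the interval. Restricting the solution of Theorem \ref{th:as} then gives a trajectory that reaches zero from arbitrary data. This is global null controllability when all boundary values are controlled. An uncontrolled clamped or hinged end, as in \cite{CMP15,HSP}, is not covered: the large flow of Step 1 would create a boundary layer there.

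\item \emph{The role of the couplings.} The term $z_x$ in the first equation is used both to start the flow and to stop it. It is absent from the forward model of \cite{HSP}, where $z$ acts on $y$ only through a noise term proportional to $z\dd W$. We have not treated such a term. It would be interesting to know whether it can replace the drift coupling in the braking step.

\item \emph{Exact targets.} In the deterministic case, Corollary \ref{cor:det} reduces small-time global exact controllability to a free trajectory in $\mathcal X$ to the corresponding local property on the circle. We have proved the local property only for the zero trajectory.
\end{enumerate}

\appendix
\section{Well-posedness results}\label{app}

\begin{prop}\label{prop:wp}
Let $\theta,\sigma$ be positive and continuous on a compact time interval. Let $\bar u\in L^\infty_tW^{1,\infty}_x$, $f_1\in L^2_tH^{-2}$ and $f_2\in L^2_tH^{-1}$. Consider
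\[
w_t+\LL w+\theta\big(\bar uw+\tfrac12w^2\big)_x=\sigma r_x+f_1,\qquad r_t+\HH r=\sigma^{-1}w_x+f_2,
\]
either on $\T$, or on $\dom$ with $w=w_x=r=0$ on $\partial\dom$. For every initial state in $L^2\times L^2$ there is a unique solution in the energy class. It depends continuously on the initial state and on $\theta,\sigma,\bar u,f_1,f_2$. Moreover,
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\big(\|w\|^2+\|r\|^2\big)+\gamma\|w_{xx}\|^2+\Gamma\|r_x\|^2\le C\big(\|w\|^2+\|r\|^2+\|f_1\|_{-2}^2+\|f_2\|_{-1}^2\big),
\end{equation}
where $C$ depends only on the parameters of the system and on bounds for $\theta$, $\sigma^{\pm1}$ and $|\bar u_x|$. The same statements hold without the term $\frac12w^2$.
\end{prop}

\begin{proof}
Test the equations with $w$ and $r$. The contributions of $ww_x$, $w_{xxx}$ and $cr_x$ vanish, and the coupling terms are bounded by $C\|w\|\|r_x\|$. Together with $\|w_x\|^2\le\|w\|\|w_{xx}\|$, this gives \eqref{eq:energy}.

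The same estimate holds for Galerkin approximations. Since $\|(w^2)_x\|_{-2}\le C\|w\|^2$, their time derivatives are bounded in $L^2_t(H^{-2}\times H^{-1})$. The Aubin--Lions lemma gives a solution.

For the difference of two solutions, the quadratic term contributes $\frac\theta4\int(w_1+w_2)_x(w_1-w_2)^2$, and $(w_1+w_2)_x\in L^2_tL^\infty_x$. Differences of the coefficients act as sources in $L^2_t(H^{-2}\times H^{-1})$. Gronwall's lemma gives uniqueness and continuous dependence.
\end{proof}

In particular, the solution up to time $t$ is a continuous function of the data up to time $t$. It is therefore adapted when the data are.

\end{document}
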